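# Sharp iteration complexity of a penalty-function-free line search SQP method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SQP method of Xue, Shen and Pu combines a switching condition of exponent $\zeta_2\in(2,3)$ with a non-monotone feasibility test of memory $l\ge2$. Assuming bounded derivatives and subproblem multipliers, an objective bounded below, and bounded, uniformly positive definite Hessian approximations, we show that its worst-case number of iterations to reach KKT residual $\varepsilon$ is
$$\Theta(\varepsilon^{-p}),\qquad p=2+6(\zeta_2-2)(1-2^{-l}).$$
The memory thus enters the exponent, which always exceeds 2 and can approach 8. The lower bound uses identity Hessian approximations on smooth, $\varepsilon$-dependent problems in six variables with uniformly independent constraint gradients. Taking $\zeta_2=2$ gives the bound $\mathcal O(\varepsilon^{-2}\log^3(1/\varepsilon))$, but invalidates the method's superlinear convergence theorem unless a second parameter also leaves its prescribed range. We determine the threshold for that parameter.

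*MSC:* 90C30, 65K10, 90C60

*Keywords:* SQP; Non-monotonicity; Switching condition; Worst-case complexity; Maratos effect

## 1. Introduction

We study the number of iterations needed to find an approximate KKT point of
$$(\mathrm P)\qquad \min f(x)\quad\text{s.t.}\quad c_i(x)=0\ \ (i\in\mathcal E),\qquad c_i(x)\le0\ \ (i\in\mathcal I),$$
where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are of class $C^2$.

Sequential quadratic programming (SQP) can be globalized without a penalty function, by a filter [9] or by separate tests on feasibility and optimality [13]. Xue, Shen and Pu [15] gave a line search method of the second kind. It compares the constraint violation $h$ with its last $l$ values and occasionally relaxes the comparison to a tolerance $b_0/(j+1)$. An SQP step $d$ must reduce $f$ only if $h\le\zeta_1\|d\|^{\zeta_2}$ and $d$ is a sufficient descent direction. As with the switching condition of Wächter and Biegler [14], an exponent above 2 allows a second-order correction (SOC) to prevent the Maratos effect. The results of [15] are the existence of a KKT accumulation point and local superlinear convergence. Later methods of this family include [11,12].

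For penalty-based methods, bounds of order $\varepsilon^{-2}$ are known under regularity assumptions [4,6]. This order is sharp even without constraints [2,3]. Complexity bounds also exist for a specially designed trust funnel method [7]. In unconstrained optimization, comparing $f$ with its last $l$ values leaves the order $\varepsilon^{-2}$ unchanged [5], and upper bounds for non-summable relaxations are given in [10]. We know of no published iteration bound for the method of [15], nor of a published sharp complexity exponent that depends on the length of a non-monotone memory.

Put
$$\vartheta=2(\zeta_2-2)(1-2^{-l}),\qquad p=2+3\vartheta. \tag{1}$$
Under the boundedness assumptions of Section 3, we prove that the method stops within $\mathcal O(\varepsilon^{-p})$ iterations. We also prove that this order is attained for every parameter choice allowed in [15]. For the values $\zeta_2=2.2$ and $l=5$ used there, $p=3.1625$. Finally, we show that the loss cannot be removed just by lowering $\zeta_2$, because Q-superlinear convergence then fails.

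Our examples interpolate prescribed iterates, an idea taken from Cartis, Gould and Toint [3]. They depend on $\varepsilon$, and the distance travelled grows as $\varepsilon\to0$. They use identity Hessian approximations, as the theory in [15] permits. We claim no lower bound for a particular quasi-Newton update.

We write $X\lesssim Y$ if $X\le CY$, where $C$ depends only on the parameters of the algorithm and on the constants $m,\delta,M$ of Section 3. We write $X\asymp Y$ if also $Y\lesssim X$.

Section 2 recalls the algorithm. The upper and lower bounds are proved in Sections 3 and 4. Section 5 treats local convergence, and Section 6 lists values of the exponent.

## 2. Algorithm

Let $h(c)=\sum_{i\in\mathcal E}|c_i|+\sum_{i\in\mathcal I}\max\{0,c_i\}$. Write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $A_k=\nabla c(x_k)$ and $h_k=h(c(x_k))$. The direction $d_k$ solves
$$\min\ g_k^Td+\tfrac12d^TB_kd\quad\text{s.t.}\quad c(x_k)+A_k^Td\ \ (=,\le)\ \ 0, \tag{2}$$
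with multiplier $\lambda_k$. The KKT conditions of (2) give
$$Nf_k:=\|g_k+A_k\lambda_k\|=\|B_kd_k\|,\qquad \Delta l_k:=-g_k^Td_k=d_k^TB_kd_k-\lambda_k^Tc(x_k). \tag{3}$$
The SOC step $\tilde d_k$ solves
$$\min\ g_k^T(d_k+d)+\tfrac12(d_k+d)^TB_k(d_k+d)\quad\text{s.t.}\quad c(x_k+d_k)+A_k^Td\ \ (=,\le)\ \ 0, \tag{4}$$
with multiplier $\tilde\lambda_k$. We put $\tilde x_k=x_k+d_k+\tilde d_k$.

The fixed parameters are $\sigma,\eta,\eta_1,\eta_2\in(0,\frac12)$, $t,\xi\in(0,1)$, $b_0,\zeta_1,\zeta_2>0$ and an integer $l\ge2$. In [15] it is further required that $\xi<\frac12$ and $2<\zeta_2<3$. Let $b_j=b_0/(j+1)$, $j_0=0$, and $\mathcal M_k=\max_{k-l<i<k}h_i$, where $h_i=0$ for $i<0$.

**Algorithm A** (reference value).

- If $h_k<\min\{\eta_1b_{j_k},\eta_2Nf_k\}$, let $T_k=\min\{b_{j_k},Nf_k\}$. Otherwise let $T_k=h_k$.
- If the first case occurs and $T_k\ge\mathcal M_k$, let $j_{k+1}=j_k+1$. Otherwise let $j_{k+1}=j_k$.
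- Return $\mathcal R_k=\max\{T_k,\mathcal M_k\}$.

The switching condition is
$$\Delta l_k\ge\xi d_k^TB_kd_k\quad\text{and}\quad h_k\le\zeta_1\|d_k\|^{\zeta_2}. \tag{5}$$
The tests for a trial point $x$ with step size $\alpha$ are
$$h(c(x))\le(1-\eta\alpha)\mathcal R_k, \tag{6}$$
$$f_k-f(x)\ge\sigma\alpha\Delta l_k. \tag{7}$$

**Algorithm B.** For $k=0,1,\dots$:

**Step 1.** Solve (2). Stop if $h_k\le\varepsilon$ and $Nf_k\le\varepsilon$.

**Step 2.** Obtain $\mathcal R_k$ from Algorithm A.

**Step 3.** Try $x_k+\alpha d_k$ for $\alpha=1,t,t^2,\dots$. Such a point is acceptable if it satisfies (6) and, when (5) holds, also (7). If the unit step is rejected, try $\tilde x_k$ before reducing $\alpha$. It is acceptable if it satisfies (6) and (7) with $\alpha=1$.

**Step 4.** Let $x_{k+1}$ be the first acceptable point and $\alpha_k$ its step size. Choose $B_{k+1}$.

We denote the stopping index by $N_\varepsilon$.

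**Remark 1.** In [15], Step 5.2 has no explicit failure branch, and Step 5.3.2 returns to Step 1, which would repeat the iteration forever. We read both as backtracking. Our proofs are unchanged if the SOC is tried only when (5) holds. We have omitted the factors $\sqrt m$ and $\sqrt n$ from the stopping test of [15].

Call $k$ a *reset* if $j_{k+1}=j_k+1$. The resets divide the indices into *phases*, with a new phase beginning at each reset. Put
$$H_k=\max\{h_k,\mathcal M_k\},\qquad G_k=\mathcal R_k-h_k.$$

**Lemma 1.** *Suppose that $\mathcal R_k$ is generated by Algorithm A and that $h_{k+1}\le\mathcal R_k$ for all $k$.*

(i) *For all $k$, $\mathcal R_k\ge H_k$ and $\mathcal R_k\ge\min\{\eta_1b_{j_k},\eta_2Nf_k\}$.*

(ii) *At a reset, $\mathcal R_k=\min\{b_{j_k},Nf_k\}$ and $G_k\ge\mathcal R_k/2$.*

(iii) *At any other index, $\mathcal R_k=H_k$. Hence $\mathcal R_k$ is non-increasing within a phase and never exceeds $\max\{h_0,b_0\}$.*

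**Proof.** Parts (i) and (ii) follow from the definition and $\eta_1,\eta_2<\frac12$. If $k$ is not a reset, then $T_k=h_k$ or $h_k<T_k<\mathcal M_k$, so $\mathcal R_k=H_k$. Finally, $H_k\le\max\{H_{k-1},h_k\}\le\mathcal R_{k-1}$. □

## 3. Upper bound

In this section $2\le\zeta_2<3$, and we make the following assumptions.

**A1** The iterates and trial points lie in a convex set $S$. On $S$, the gradients and Hessians of $f$ and of each $c_i$ have norm at most $M$, and $f\ge f_0-M$.

**A2** $\delta I\preceq B_k\preceq MI$ for all $k$, where $\delta>0$.

**A3** The subproblems (2) and (4) that occur are consistent, and $\|\lambda_k\|_\infty,\|\tilde\lambda_k\|_\infty\le M$.

**Remark 2.** Apart from the bound on $\tilde\lambda_k$, which we add, these conditions follow from the global assumptions of [15]. No constraint qualification is imposed.

By (2) and (3),
$$h_k\lesssim\|d_k\|\lesssim1,\qquad Nf_k\asymp\|d_k\|,\qquad g_k^Td_k\le Mh_k-d_k^TB_kd_k. \tag{8}$$
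In particular, $\|d_k\|\gtrsim\varepsilon$ for $k<N_\varepsilon$.

**Lemma 2.** *Under A1–A3,*
$$\alpha_k\gtrsim\min\Big\{1,\frac{\sqrt{G_k}}{\|d_k\|}\Big\}\qquad\text{and}\qquad\alpha_k\gtrsim\min\Big\{1,\frac{\mathcal R_k}{\|d_k\|^2}\Big\}.$$

**Proof.** Taylor's theorem gives $h(c(x_k+\alpha d_k))\le(1-\alpha)h_k+\frac12mM\alpha^2\|d_k\|^2$. Also,
$$(1-\eta\alpha)\mathcal R_k-(1-\alpha)h_k=(1-\alpha)G_k+\alpha(1-\eta)\mathcal R_k\ge\tfrac12\max\{G_k,\alpha\mathcal R_k\}.$$
Thus (6) holds whenever $mM\alpha^2\|d_k\|^2\le\max\{G_k,\alpha\mathcal R_k\}$. Under (5), test (7) holds for $\alpha\le2(1-\sigma)\xi\delta/M$. Since either $\alpha_k=1$ or $\alpha_k/t$ was rejected, both bounds follow. □

The next lemma is suggested by the comparison of prox-linear steps with the Moreau envelope in [8]. We prove it directly.

**Lemma 3.** *Under A1–A3, $\|d_{k+1}\|\lesssim\|d_k\|$.*

**Proof.** Put $w=c(x_k)+A_k^Td_k$ and, if (4) is solved, $\tilde w=c(x_k+d_k)+A_k^T\tilde d_k$. The KKT conditions give $B_k\tilde d_k=-A_k(\tilde\lambda_k-\lambda_k)$ and $(\tilde\lambda_k-\lambda_k)^T(\tilde w-w)\ge0$. Hence
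$$\tilde d_k^TB_k\tilde d_k\le(\tilde\lambda_k-\lambda_k)^T\big(c(x_k+d_k)-w\big)\lesssim\|d_k\|^2.$$
Write $y_k=x_k+d_k$, $e=\|d_k\|$ and $D=\|d_{k+1}\|$. Whichever point is accepted, $\|x_{k+1}-y_k\|\lesssim e$. Thus $y_{k+1}-y_k=d_{k+1}+\mathcal O(e)$.

Consider the convex function
$$\phi_k(y)=f_k+g_k^T(y-x_k)+Mh\big(c(x_k)+A_k^T(y-x_k)\big).$$
On $S$ it differs from $f(y)+Mh(c(y))$ by at most $\frac\mu2\|y-x_k\|^2$, where $\mu=M+mM^2$. We have $Mh(w')\ge\lambda_k^Tw'$ for every $w'$, with equality at $w$. Therefore
$$\phi_k(y)\ge\phi_k(y_k)-d_k^TB_k(y-y_k). \tag{9}$$

Let $\tau=\delta/(2\mu)$ and $z=y_k+\tau(y_{k+1}-y_k)\in S$. Convexity and (9) at index $k+1$ give
$$\phi_{k+1}(z)-\phi_{k+1}(y_k)\le-\tau\delta D^2+\mathcal O(De).$$
At index $k$, (9) gives $\phi_k(z)-\phi_k(y_k)\ge-\mathcal O(De+e^2)$. Moreover, $|\phi_k-\phi_{k+1}|$ is $\mathcal O(e^2)$ at $y_k$ and at most $\mu\tau^2D^2+\mathcal O(De+e^2)$ at $z$. Together these yield $\frac12\tau\delta D^2\lesssim De+e^2$, so $D\lesssim e$. □

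Call iteration $k$ *bad* if $f_{k+1}>f_k-\sigma\xi\delta\,\alpha_k\|d_k\|^2$.

**Lemma 4.** *Under A1–A3, every bad iteration satisfies*
$$\|d_k\|^{\zeta_2}\lesssim h_k,\qquad \alpha_k\gtrsim1,\qquad f_{k+1}-f_k\lesssim\mathcal R_k^{2/\zeta_2}.$$

**Proof.** Condition (5) fails at a bad iteration. By (8), either $h_k>\zeta_1\|d_k\|^{\zeta_2}$ or $Mh_k>(1-\xi)\delta\|d_k\|^2$. This proves the first estimate.

An accepted SOC has $\alpha_k=1$ and $f_{k+1}-f_k\le Mh_k$. Any other step satisfies
$$f_{k+1}-f_k\le\alpha_k\big(Mh_k-\delta\|d_k\|^2+\tfrac12M\alpha_k\|d_k\|^2\big). \tag{10}$$
Since $h_k\le\mathcal R_k\lesssim1$, the third estimate follows. By (10), a bad step of the latter kind has $\alpha_k>\delta/(2M)$ or $Mh_k>\delta\|d_k\|^2/4$. In the second case Lemma 2 gives $\alpha_k\gtrsim1$. □

A bad step leaves a gap below the reference value. The following steps can close it only gradually, and this is how $l$ enters the exponent. Put
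$$\omega=1-\vartheta/\zeta_2=\frac2{\zeta_2}-\Big(1-\frac2{\zeta_2}\Big)(1-2^{1-l})\in\big(\tfrac13,1\big].$$

**Lemma 5.** *Under A1–A3, if $k$ is bad and $k+l<N_\varepsilon$ lies in the same phase, then*
$$\mathcal R_k^\omega-\mathcal R_{k+l}^\omega\gtrsim\mathcal R_k^{2/\zeta_2}.$$

**Proof.** Let $R=\mathcal R_k$, $\rho=R^{1-2/\zeta_2}\lesssim1$ and $\gamma_i=1-h_{k+i}/R$. Lemmas 3 and 4 give $\|d_{k+i}\|^2\lesssim R/\rho$ for $0\le i<l$, and $\gamma_1\ge\eta\alpha_k\gtrsim1$. For $1\le i<l$ there are two cases.

*Case 1.* If $\mathcal R_{k+i}\le(1-\gamma_i/2)R$, then $\gamma_{i+1}\ge\gamma_i/2$ by (6).

*Case 2.* Otherwise $G_{k+i}\ge\gamma_iR/2$. Since $\mathcal R_{k+i}\le R$, (6) and Lemma 2 give $\gamma_{i+1}\ge\eta\alpha_{k+i}\gtrsim\min\{1,\sqrt{\gamma_i\rho}\}$.

By induction, $\gamma_i\gtrsim\rho^{1-2^{1-i}}$. Hence $\gamma:=\min_{1\le i\le l}\gamma_i\gtrsim\rho^{1-2^{1-l}}$. Lemma 1 gives $\mathcal R_{k+l}=(1-\gamma)R$, so
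$$R^\omega-\mathcal R_{k+l}^\omega\ge\omega\gamma R^\omega\gtrsim R^{2/\zeta_2}.\qquad\square$$

**Theorem 1.** *Suppose A1–A3 hold and $0<\varepsilon\le\frac12$. If $2<\zeta_2<3$, then $N_\varepsilon\lesssim\varepsilon^{-p}$. If $\zeta_2=2$, then $N_\varepsilon\lesssim\varepsilon^{-2}\log^3(1/\varepsilon)$.*

**Proof.** Fix a finite $N\le N_\varepsilon$ and consider only indices $k<N$. Put $E=\sum_k\alpha_k\|d_k\|^2$. Summing the changes in $f$ and using Lemma 4 gives
$$E\lesssim1+\sum_{k\text{ bad}}\mathcal R_k^{2/\zeta_2}.$$

Consider a phase whose first reference value is $\beta$. Its last $l$ indices contribute at most $l\beta^{2/\zeta_2}\lesssim\beta^\omega$ to this sum. By Lemma 5 and telescoping, the others also contribute $\mathcal O(\beta^\omega)$.

A phase preceding the first reset thus contributes $\mathcal O(1)$. The phase beginning with the reset at counter value $j$ has $\beta\le b_j$. If it contains a bad index, then $b_j\gtrsim\varepsilon^{\zeta_2}$ by Lemma 4. Consequently,
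$$E\lesssim1+\sum_{j\lesssim\varepsilon^{-\zeta_2}}(j+1)^{-\omega}\lesssim E_\varepsilon,\qquad E_\varepsilon:=\begin{cases}\varepsilon^{-\vartheta},&\zeta_2>2,\\ \log(1/\varepsilon),&\zeta_2=2.\end{cases}$$

Let $J$ be the number of resets. By Lemmas 1(ii) and 2, each reset has $\alpha_k\|d_k\|^2\gtrsim\min\{\varepsilon^2,\varepsilon J^{-1/2}\}$. Summing gives $J\lesssim E_\varepsilon^2\varepsilon^{-2}$. By Lemmas 1(i) and 2, every iteration now satisfies
$$\alpha_k\|d_k\|^2\gtrsim\min\{\varepsilon^2,(J+1)^{-1}\}\gtrsim\varepsilon^2E_\varepsilon^{-2}.$$
Summing once more gives $N\lesssim E_\varepsilon^3\varepsilon^{-2}$. □

## 4. Lower bound

In this section $\zeta_2>2$ and $\varepsilon$ is sufficiently small. We first reduce the construction to a question about scalar sequences.

A *schedule* of length $N$ consists of step sizes $\alpha_0,\dots,\alpha_{N-1}\in\{1,t,t^2,\dots\}$ with $\alpha_{N-1}=1$, numbers $h_0,\dots,h_N\in[0,\varepsilon^2]$, and a set $U\subset\{0,\dots,N-1\}$ of *climbing* indices. Put
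$$s_k=\sum_{i<k}\alpha_i,\qquad Nf_k=(2\varepsilon^2+h_k^2)^{1/2}\in(\varepsilon,2\varepsilon),\qquad \underline h=\zeta_1(2\varepsilon)^{\zeta_2},$$
and compute $j_k$, $\mathcal R_k$ and $G_k$ by Algorithm A. For $\Lambda\ge1$, the schedule is *$\Lambda$-admissible* if the following hold.

**S1** $(1-\alpha_k)h_k\le h_{k+1}\le(1-\eta\alpha_k)\mathcal R_k$.

**S2** If $\alpha_k<1$, then $G_k+\alpha_kh_k\le\Lambda\alpha_k^2\varepsilon^2$.

**S3** If $k\in U$, then $\alpha_k=1$ and $h_k\ge\underline h$. If $k\notin U$ and $k\ge1$, then $\alpha_k\le\alpha_{k-1}/t$.

**S4** $s_k\le\Lambda\,|U\cap[0,k)|$ for all $k\le N$.

**Lemma 6.** *Fix $\Lambda$. For small $\varepsilon$ and every $\Lambda$-admissible schedule of length $N$, there are a $C^\infty$ problem with six variables and three equality constraints, and a starting point, for which Algorithm B with $B_k=I$ has $N_\varepsilon\ge N$. Moreover, $\nabla c^T\nabla c\succeq I$ everywhere, and A1–A3 hold with $S=\mathbb R^6$, $\delta=1$, and $M$ depending only on $\Lambda$ and the parameters.*

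**Proof.** The iterates will follow a turning polygon, and longer trial steps will be rejected because they leave it. Constants in this proof depend only on $\Lambda$ and the parameters.

*(a) The curve.* Fix a non-decreasing $C^\infty$ function $\chi$ with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. Define
$$\Upsilon(s)=\sum_{k\in U}\chi(2(s-s_k)),\qquad e(s)=\big(\cos(s-\Upsilon(s)),\ \sin(s-\Upsilon(s))\big),\qquad e_k=e(s_k).$$
The angle from $e_k$ to $e_{k+1}$ is $0$ if $k\in U$ and $\alpha_k$ otherwise. Put
$$Z_k=\sum_{i<k}\alpha_ie_i,\qquad \ell_k(s)=Z_k+(s-s_k)e_k.$$
Let $\Pi$ be the polygon equal to $\ell_k$ on $[s_k,s_{k+1}]$. On the same interval define
$$\Gamma(s)=\ell_k(s)+\chi\Big(1-\frac{8(s_{k+1}-s)}{t\alpha_k}\Big)\big(\ell_{k+1}(s)-\ell_k(s)\big).$$
Extend $\Gamma$ by $\ell_0$ for $s<0$ and by $\ell_N$ for $s>s_N$. Then $\Gamma$ is smooth, $\Gamma(s_k)=Z_k$ and $\Gamma'(s_k)=e_k$.

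Since $\ell_{k+1}(s)-\ell_k(s)=(s-s_{k+1})(e_{k+1}-e_k)$, the derivatives $\Gamma'$ and $\Gamma''$ are uniformly bounded, and
$$\|\Gamma-\Pi\|\le t\alpha_k^2/8\quad\text{on }[s_k,s_{k+1}]. \tag{11}$$
Also $\Gamma=\Pi$ on the first half of this interval, and on all of it if $k\in U$.

*(b) The problem.* Define
$$\Psi(s)=\varepsilon^{-2}\sum_{k<N}\big(h_{k+1}-(1-\alpha_k)h_k\big)\,\chi\Big(\frac{s-s_k}{\alpha_k}\Big),$$
$$\Phi(s)=(2\Lambda+4)\Upsilon(s)-2\int_0^s\big(1-\chi(y-s_N)\big)\,dy.$$
By S1, S2 and $h_{k+1}\le\varepsilon^2$, we have $0\le h_{k+1}-(1-\alpha_k)h_k\le\Lambda\alpha_k^2\varepsilon^2$. Thus $\Psi$ is non-decreasing. The first two derivatives of $\Psi$, $\Phi$ and $e$ are uniformly bounded. Furthermore, $\Psi'(s_k)=0$ and $\Phi'(s_k)=-2$, and S4 gives $\Phi\ge-2$.

For $x=(u,z,v,w)\in\mathbb R\times\mathbb R^2\times\mathbb R\times\mathbb R^2$, write $s=u/\varepsilon$ and $Y=z/\varepsilon-\Gamma(s)$. Let
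$$K=\max\Big\{\frac{4\Lambda}{1-t},\ \frac{1024}{t^2(1-t^2)^2}\Big\},$$
and set
$$f(x)=\varepsilon^2\Big[\Phi(s)+\big(1-\chi(\|Y\|^2-4)\big)\big(K\|Y\|^2-e(s)^TY\big)\Big],$$
$$c_1(x)=v+\varepsilon^2\Psi(s),\qquad (c_2,c_3)(x)=w+K\varepsilon^2Y.$$
All first and second derivatives are uniformly bounded. In addition, $\|\nabla f\|=\mathcal O(\varepsilon)$ and $f\ge-\mathcal O(\varepsilon^2)$.

The derivative of $c$ with respect to $(v,w)$ is the identity, so $\nabla c^T\nabla c\succeq I$. With $B_k=I$,
$$\lambda_k=(A_k^TA_k)^{-1}(c(x_k)-A_k^Tg_k),\qquad \tilde\lambda_k-\lambda_k=(A_k^TA_k)^{-1}c(x_k+d_k), \tag{12}$$
and $\|\tilde d_k\|\le\|c(x_k+d_k)\|=\mathcal O(\|d_k\|^2)$. Start at $x_0=(0,0,h_0,0)$, where $f=0$. Lemma 1 bounds $h_k$, so A1–A3 hold for the whole run.

*(c) The scheduled step is acceptable.* We prove by induction that
$$x_k=\big(\varepsilon s_k,\ \varepsilon Z_k,\ h_k-\varepsilon^2\Psi(s_k),\ 0\big).$$
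At this point $c(x_k)=(h_k,0,0)$ and $g_k=(-\varepsilon,-\varepsilon e_k,0,0)$. The KKT conditions of (2) are satisfied by
$$d_k=(\varepsilon,\ \varepsilon e_k,\ -h_k,\ 0),\qquad\lambda_k=(h_k,0,0).$$
Hence $Nf_k$ and $\mathcal R_k$ have their scheduled values, the algorithm does not stop, and $\Delta l_k=2\varepsilon^2$.

The point $x_k+\alpha_kd_k$ is the claimed $x_{k+1}$, and it satisfies (6) by S1. If $k\in U$, then (5) fails by S3. Otherwise $f$ decreases by $2\alpha_k\varepsilon^2$, so (7) holds. It remains to reject all earlier trials when $\alpha_k<1$.

*(d) Longer steps are rejected.* Let $\alpha_k/t\le\alpha\le1$ and $s=s_k+\alpha$. Since $\alpha_{N-1}=1$, we have $s\in(s_i,s_{i+1}]$ for some $k<i<N$. None of the steps $k,\dots,i-1$ is a unit step. At $x_k+\alpha d_k$ we have $Y=\ell_k(s)-\Gamma(s)$.

Let $r(y)$ be the index with $s_{r(y)}\le y<s_{r(y)+1}$. The component of $\Pi(s)-\ell_k(s)$ normal to $e_k$ is
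$$D=\int_{s_{k+1}}^{s}\sin(s_{r(y)}-s_k)\,dy\ \ge\ \frac12\int_{s_{k+1}}^{s}(s_{r(y)}-s_k)\,dy. \tag{13}$$
If $\Gamma(s)\ne\Pi(s)$, then $i\notin U$ and $s-s_i\ge\alpha_i/2$. In that case S3 gives $D\ge\alpha_i\alpha_{i-1}/4\ge t\alpha_i^2/4$. By (11) and (13), we therefore always have
$$\|Y\|\ge D/2\ge(1-t)\alpha\alpha_k/4. \tag{14}$$
Since $\Psi$ is non-decreasing, $c_1(x_k+\alpha d_k)\ge(1-\alpha)h_k$. Using (14) and then S2,
$$h(c(x_k+\alpha d_k))\ge(1-\alpha)h_k+\Lambda\alpha\alpha_k\varepsilon^2\ge(1-\alpha)h_k+G_k+\alpha h_k=\mathcal R_k.$$
Thus (6) fails.

*(e) The SOC is rejected.* Take $\alpha=1$ in (d). Then $\|\Pi(s)-\ell_k(s)\|\le1$, so $\|Y\|\le2$ and
$$\varepsilon^{-2}\big(f(x_k+d_k)-f_k\big)\ge4\big(\Upsilon(s)-\Upsilon(s_k)\big)+K\|Y\|^2-4. \tag{15}$$
If $i\in U$ and $s_i\le s_k+\frac12$, then $\Upsilon(s)-\Upsilon(s_k)=1$.

Otherwise, $s_{r(y)}-s_k\ge\frac t2(y-s_k)$ throughout the integral (13). This follows from S3 when $r(y)\notin U$, and from $s_i-s_k>\frac12$ when $r(y)=i\in U$. Since $\alpha_k\le t$, we get $D\ge t(1-t^2)/8$, and hence $K\|Y\|^2\ge4$.

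In both cases (15) is non-negative. Because $\|\nabla f\|=\mathcal O(\varepsilon)$ and $\|\tilde d_k\|=\mathcal O(\varepsilon^2)$,
$$f_k-f(\tilde x_k)\le\mathcal O(\varepsilon^3)<2\sigma\varepsilon^2.$$
Thus (7) fails, and the induction is complete. □

We now build a long schedule. It first raises the objective, then spends part of the gain on shrinking the tolerance, and finally descends in very short steps.

**Lemma 7.** *There is a $\Lambda$, depending only on the parameters, such that for every small $\varepsilon$ there is a $\Lambda$-admissible schedule of length $N\gtrsim\varepsilon^{-p}$.*

**Proof.** Let $\rho$ be the largest integer power of $t^{2^{l-1}}$ not exceeding $\varepsilon^{\zeta_2-2}$. Put
$$a_i=\rho^{1-2^{-i}}\quad(0\le i<l),\qquad q=\rho\,a_{l-1}\asymp\varepsilon^{\vartheta}.$$
These are integer powers of $t$, with $a_0=1$ and $a_i^2=\rho a_{i-1}$. Let
$$J_1=\lfloor\eta_1b_0/(6\underline h)\rfloor\asymp(\rho\varepsilon^2)^{-1},\qquad J_2=\lceil(q\varepsilon)^{-2}\rceil.$$
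For small $\varepsilon$ we have $J_2>2J_1+l$ and $b_{J_1}\le\varepsilon^2$, and
$$\min\{\eta_1b_j,\eta_2\varepsilon\}\ge2\underline h\quad\text{for }j\le2J_1. \tag{16}$$

We use three kinds of step.

- A *saturating* step sets $h_{k+1}=(1-\eta\alpha_k)\mathcal R_k$.
- A *linear* step sets $h_{k+1}=(1-\alpha_k)h_k$.
- A *base* step has $\alpha_k=1$ and sets $h_{k+1}=\underline h$.

The first two always satisfy S1. By (16) and Lemma 1, so does the third while $j_k\le2J_1$. If step $k-1$ is saturating and $k$ is not a reset, Lemma 1 gives
$$G_k\le\mathcal R_{k-1}-h_k\le\alpha_{k-1}\mathcal R_{k-1}. \tag{17}$$

*Stage 0.* Put $h_0=\underline h$ and take $J_1$ base steps. By (16), each of the indices $0,\dots,J_1$ is a reset. From then on $\mathcal R_k\le b_{J_1}$, so all values $h_k$ lie in $[0,\varepsilon^2]$.

*Stage 1.* Let $\kappa=\frac12(\frac12-\eta)$. Perform $\lfloor J_1/(l+1)\rfloor$ episodes. Each consists of $\lfloor\kappa/a_{l-1}\rfloor$ groups of saturating steps with sizes
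$$a_1,\ a_2,\ \dots,\ a_{l-1},\ 1,$$
followed by $l$ base steps.

Suppose an episode starts at a reset, with reference value $\beta=b_{j_k}\lesssim\rho\varepsilon^2$. Let $y_r$ be the violation just before the unit step of group $r$. The first $l-1$ steps produce values at least $(1-la_1)\beta\ge(1-\kappa)\beta$, the last of which is $y_1$.

The value $y_r$ stays in the maximum defining $H_k$ for $l$ steps. Hence $y_{r+1}\ge(1-\eta a_{l-1})y_r$, and so $y_r\ge(1-2\kappa)\beta$ for all $r$. Every saturating step of the episode therefore produces a value at least
$$(1-\eta)(1-2\kappa)\beta\ge\beta/2>\eta_1\beta.$$
It follows that resets can occur only at the first step and at the base steps. Thus $j_k\le2J_1$ and $h_k\ge\underline h$ throughout this stage. After the base steps $H_k=h_k=\underline h$, so the next episode again starts at a reset.

At a step of size $a_i$ with $i\ge1$ we have $G_k\le a_{i-1}\beta$. This is trivial for $i=1$ and follows from (17) otherwise. Therefore
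$$G_k+a_ih_k\le2a_{i-1}\beta\lesssim a_i^2\varepsilon^2,$$
which is S2.

Let $U$ consist of all unit steps of Stages 0 and 1. During these stages $s_k\le l\,|U\cap[0,k)|$. Also,
$$|U|\gtrsim J_1/a_{l-1}\asymp(q\varepsilon^2)^{-1}. \tag{18}$$

*Stage 2.* Take $l$ linear unit steps, so that $H_k=0$. Then, while $j_k<J_2$, take a linear step whose size is the smallest power of $t$ that is at least $1/(\varepsilon\sqrt{j_k})$.

Each of the latter indices is a reset, with $h_k=0$ and $G_k=b_{j_k}\le b_0\alpha_k^2\varepsilon^2$. Thus S2 holds. The step sizes are non-increasing and at least $q$. Their sum is $\mathcal O(\sqrt{J_2}/\varepsilon)=\mathcal O((q\varepsilon^2)^{-1})$.

*Stage 3.* Perform $\lceil(q\varepsilon^2)^{-1}\rceil$ episodes. Each begins with saturating steps of sizes
$$q,\ qt,\ \dots,\ q^2,\quad\underbrace{q^2,\dots,q^2}_{\lfloor q^{-2}/2\rfloor},\quad q^2/t,\ \dots,\ q.$$
It ends with linear steps of sizes $q/t,\dots,t$ and then $l$ linear unit steps.

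Each episode starts with $H_k=0$, and hence at a reset. Call its first reference value $\beta$. Throughout this stage $\mathcal R_k\le b_0q^2\varepsilon^2$, which gives S2 when $\alpha_k\ge q$.

The saturating step sizes of one episode sum to at most $\frac12+2q/(1-t)\le1$. They therefore produce values at least $(1-\eta)\beta>\eta_1\beta$, and cause no reset. A step with $\alpha_k<q$ follows a saturating step of size at most $\alpha_k/t$. By (17) and $\alpha_k\ge q^2$,
$$G_k+\alpha_kh_k\le(1+1/t)\alpha_k\beta\lesssim\alpha_k^2\varepsilon^2.$$
Thus S2 holds for these steps too. The step sizes of a whole episode sum to $\mathcal O(1)$.

Condition S3 holds by inspection, and the last step is a unit step. Stages 2 and 3 increase $s_k$ by $\mathcal O((q\varepsilon^2)^{-1})$, so (18) gives S4 for a large enough $\Lambda$. Finally, the number of steps in Stage 3 is of order $q^{-3}\varepsilon^{-2}\asymp\varepsilon^{-p}$. □

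**Theorem 2.** *Fix any parameters with $\zeta_2>2$. There are $M,C_0,\varepsilon_0>0$ such that, for every $0<\varepsilon\le\varepsilon_0$, there are a $C^\infty$ problem with six variables and three equality constraints, and a starting point, with the following properties:*

(i) *$\nabla c^T\nabla c\succeq I$ on $\mathbb R^6$;*

(ii) *Algorithm B with $B_k=I$ satisfies A1–A3 with $\delta=1$;*

(iii) *$N_\varepsilon\ge C_0\varepsilon^{-p}$.*

*In particular, Theorem 1 is sharp for all $2<\zeta_2<3$ and $l\ge2$.*

**Proof.** Apply Lemma 6 to the schedule of Lemma 7. □

**Remark 3.** These problems are easy for a penalty method. At $x_0$, the function $f+h(c)$ is within $\mathcal O(\varepsilon^2)$ of its infimum. On its initial sublevel set, (12) gives $\|\lambda_k\|=\mathcal O(\varepsilon)$, so its directional derivative along $d_k$ is at most $-\|d_k\|^2$. Armijo backtracking on this function therefore gains at least a constant multiple of $\varepsilon^2$ per iteration. It meets the same stopping test after $\mathcal O(1)$ iterations.

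## 5. Local convergence

Theorems 1 and 2 suggest taking $\zeta_2=2$. We now examine the effect on [15, Theorem 3]. Let $\varepsilon=0$, suppose the run is infinite, and let $L=f+\lambda^Tc$. The local assumptions of [15] are as follows.

**A4** $x_k\to x^*$, the sequence $B_k$ converges, and $\|d_k\|^\gamma=\mathcal O(b_{j_k})$ for some $\gamma\in[1,2)$.

**A5** $(x^*,\lambda^*)$ is a KKT pair with active set $J^*$. The active gradients are linearly independent, and strict complementarity and the second-order sufficient condition hold.

**A6** $P_k(B_k-W)d_k=o(\|d_k\|)$, where $W=\nabla^2_{xx}L(x^*,\lambda^*)$ and $P_k$ is the orthogonal projector onto $\{d:\nabla c_i(x_k)^Td=0,\ i\in J^*\}$.

We use the following known consequences, which do not depend on the acceptance tests. First, $d_k\to0$, $\lambda_k\to\lambda^*$, and (2) and (4) eventually have active set $J^*$. Second,
$$\tilde d_k=\mathcal O(\|d_k\|^2),\qquad c_i(\tilde x_k)=o(\|d_k\|^2)\quad(i\in J^*); \tag{19}$$
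see [15, Lemmas 7 and 8]. Third, $\|x_k+d_k-x^*\|=o(\|x_k-x^*\|)$; see [1].

**Theorem 3.** *Let $\xi^*=\dfrac1{2(1-\sigma)}\in(\frac12,1)$.*

(i) *Suppose $\xi>\xi^*$ and $\zeta_2=2$. Under A1–A6, $\alpha_k=1$ for all large $k$, and $x_k\to x^*$ Q-superlinearly.*

(ii) *Suppose $\xi<\xi^*$ and $0<\zeta_2\le2$. There are a polynomial problem in two variables and a nonempty open set of starting points for which the runs with $B_k=I$ satisfy A1–A6, but*
$$\limsup_{k\to\infty}\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|}\ge1-t.$$

**Proof.** (i) By A4 and Lemma 1(i), $\|d_k\|^2=o(\mathcal R_k)$. Hence both $x_k+d_k$ and $\tilde x_k$ eventually satisfy (6) with $\alpha=1$. It suffices to show that $\tilde x_k$ satisfies (7) when (5) holds.

In that case $h_k$ and $\|d_k\|^2$ are $\mathcal O(\Delta l_k)$. By (3),
$$\sum_{i\in\mathcal I}\lambda_{k,i}\max\{0,-c_i(x_k)\}\le\Delta l_k+Mh_k.$$
Strict complementarity now gives $c_i(x_k)=\mathcal O(\Delta l_k)$ for $i\in J^*$. Thus $(I-P_k)d_k=\mathcal O(\Delta l_k)$, and A6 implies $d_k^T(W-B_k)d_k=o(\Delta l_k)$.

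Expand $L(\cdot,\lambda_k)$ about $x_k$, where its gradient is $-B_kd_k$. Using (3) and (19), we obtain
$$f_k-f(\tilde x_k)=\Delta l_k-\tfrac12d_k^TWd_k+o(\|d_k\|^2)\ge\Big(1-\frac1{2\xi}-o(1)\Big)\Delta l_k.$$
Since $1-1/(2\xi)>\sigma$, test (7) eventually holds. The rate follows from the facts recalled above.

(ii) Choose $1-\xi^*<r_-<r^*<1-\xi$. Put $\mu=1/\zeta_1$ and $\kappa=(3\mu/r^*)^{1/2}$. Consider the single equality constraint and the objective
$$c(u,v)=v+u^4,\qquad f(u,v)=\tfrac12u^2+\tfrac\kappa3u^3-\mu\,c(u,v).$$
At $x^*=0$ we have $\lambda^*=\mu$ and $W=\operatorname{diag}(1,0)$, so A5 holds.

Write $r=\mu c/u^2$. We show that the region
$$\Omega=\{(u,v):\ 0<|u|\le\bar u,\ \ r_-\le r\le1/(1-t)\}$$
is invariant for small $\bar u$. In $\Omega$, solving (2) and (4) gives
$$d=\big(-u-\kappa u^2+\mathcal O(|u|^5),\ \mathcal O(u^2)\big),\qquad\tilde d=\mathcal O(u^4),\qquad\Delta l=(1-r)u^2+\mathcal O(|u|^3),$$
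$$c(x+\alpha d)=(1-\alpha)c(x)+\mathcal O(u^4),\qquad c(x+d)=3u^4+\mathcal O(|u|^5).$$
The unit step and the corrected step both reduce $f$ by $(\frac12-r)u^2+\mathcal O(|u|^3)$. Since $r\ge r_->1-\xi^*$, both violate (7).

*Case 1: (5) holds.* Then $r\le1-\xi/2$, and the accepted step has $\alpha\le t$. The proof of Lemma 2 bounds $\alpha$ away from zero, because $\mathcal R_k\ge h_k\ge r_-u^2/\mu$. The next point has
$$u_+=(1-\alpha)u+\mathcal O(u^2),\qquad r_+=r/(1-\alpha)+\mathcal O(|u|),$$
and so lies in $\Omega$.

*Case 2: (5) fails.* The unit step is accepted, because $|c(x+d)|\le(1-\eta)c(x)$. It gives
$$u_+=-\kappa u^2+\mathcal O(|u|^5),\qquad r_+=r^*+\mathcal O(|u|).$$
This point lies in $\Omega$. Condition (5) holds there, since $r^*<1-\xi$ and
$$h_+=\zeta_1r_+u_+^2\le\zeta_1\|d_+\|^2\le\zeta_1\|d_+\|^{\zeta_2}.$$

Thus $x_k\to0$ at least geometrically, and A1–A3 hold on a ball. Since $b_{j_k}\ge b_0/(k+1)$, A4 holds. Since $P_k(I-W)\to0$, so does A6. Case 1 occurs in at least one of any two consecutive iterations, and $\|x_k\|/|u_k|\to1$. This proves the claim for every starting point in $\Omega$. □

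## 6. Values of the exponent

Table 1 evaluates (1). The constants in our bounds depend on $l$, so the last column is only a limit of exponents.

**Table 1.** The sharp exponent $p$.

| $\zeta_2$ | $l=2$ | $l=3$ | $l=5$ | $l\to\infty$ |
|---|---|---|---|---|
| 2.2 | 2.9 | 3.05 | 3.1625 | 3.2 |
| 2.5 | 4.25 | 4.625 | 4.90625 | 5 |
| 2.9 | 6.05 | 6.725 | 7.23125 | 7.4 |

In the range $\xi<\frac12$ of [15], no switching exponent gives both the complexity exponent 2 and the guarantee of Q-superlinear convergence. Theorem 2 excludes $\zeta_2>2$, and Theorem 3(ii) excludes $\zeta_2\le2$.

The choice $\zeta_2=2$ with $\xi^*<\xi<1$ gives both, up to the factor $\log^3(1/\varepsilon)$. For the value $\sigma=0.1$ used in [15], this requires $\xi>5/9$. We have not determined whether the logarithmic factor is necessary, or what happens at $\xi=\xi^*$.
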